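# Learning Relevant Coordinates via Pointwise Gradient Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $C^1$ functions on $[0,1]^n$ whose $j$-th largest partial derivative, in absolute value, is at most $\sigma_j$ at every point of the cube. The ranking may change arbitrarily from point to point, and no derivative has to vanish. We prove that these functions are uniformly approximable, to any accuracy, with a number of variables independent of $n$ if and only if $\sum_j\sigma_j<\infty$. The same condition is necessary and sufficient for regression with bounded outputs from $O(\log n)$ samples under every input distribution. For $\sigma_j=j^{-a}$ with $a>1$, small accuracy $\varepsilon$ and large $n$, the number of variables and the coefficient of $\log n$ are both $\exp\Theta(\varepsilon^{-1/(a-1)})$. For $a\le1$, exponentially many samples in $n$ are needed. If the input density varies by a bounded factor along each coordinate line, the variables can be chosen by ranking the $L^2$ norms of the partial derivatives, and learning succeeds in the supremum norm. The main tool is a dimension-free lower bound on the measure of approximate level sets. Our estimators use exhaustive search.

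**Keywords:** variable selection, learning gradients, approximate sparsity, junta theorems, generalization bounds

## 1. Introduction

When a data set has far more variables than samples, a common strategy is to score the variables, keep the best few, and fit a model to those. Mukherjee and Zhou (2006) proposed scoring each variable by the norm of a learned partial derivative. They observed that the sorted scores fall steeply on gene expression data, and asked what this steepness implies for generalization. Their empirical gradient matrix also allows the important variables to differ between regions of the input space, as they do in their simulated example. Their error analysis uses neither feature, and the exponent in its rate is of order $1/n$ for $n$ variables.

We give a precise form of their question which includes both features, and answer it. Suppose only that the gradient is steep at each point, in an order that depends on the point. We determine how steep it must be for one short list of variables to describe the function everywhere, and for the sample size to be logarithmic in $n$.

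### 1.1 Regression and Variable Selection

Let $X=[0,1]^n$. We write $x=(x^1,\dots,x^n)$ and $\partial_j=\partial/\partial x^j$, and denote the $\ell^q$ norm of a vector by $|\cdot|_q$. Functions in $C^1(X)$ have partial derivatives that are continuous up to the boundary.

A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times[-1,1]$. The marginal on $X$ is $\rho_X$, the norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$, and the regression function is $f_\rho(x)=E(y\mid x)$.

Some of our results hold for every marginal. Others require a density $p$ such that

$$p(x)\le c_\rho\,p(x')\quad\text{whenever $x,x'\in X$ differ in at most one coordinate.}\tag{1}$$

In that case we put $\Lambda=1+c_\rho\ge2$. The uniform distribution has $\Lambda=2$. Condition (1) permits dependence. For example, it holds with a constant independent of $n$ when the coordinates form a Markov chain whose initial and transition densities lie between two positive constants.

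### 1.2 Decay of the Gradient

For $u\in C^1(X)$ and an integer $k\ge0$, define the tail

$$\tau_k(u)=\sup_{x\in X}\ \min_{|H|\le k}\ \sum_{j\notin H}|\partial_ju(x)|.$$

The set $H$ of discarded coordinates may depend on $x$. Taking unions of such sets gives

$$\tau_{2k}(f-g)\le\tau_k(f)+\tau_k(g).\tag{2}$$

**Definition 1** *A profile is a sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$. The class $\mathcal E_\sigma$ consists of the $f\in C^1(X)$ such that, for every $x$ and $j$, the $j$-th largest of $|\partial_1f(x)|,\dots,|\partial_nf(x)|$ is at most $\sigma_j$. It is contained in*

$$\mathcal F_\sigma=\Big\{f\in C^1(X):\ \tau_k(f)\le\sum_{j>k}\sigma_j\ \text{ for all }k\ge0\Big\}.$$

*We write $L=\sum_{j\le n}\sigma_j$.*

If the ranking were the same at all points, discarding all but $k$ variables would cost at most $\sum_{j>k}\sigma_j$. This argument is unavailable when the ranking moves. Consider $f(x)=\sum_{j\ge3}\phi_j(x^1,x^2)x^j$, where the $\phi_j$ are disjoint bumps of height and width of order $n^{-1/2}$. Its gradient is bounded and has at most three nonzero entries, yet $\sum_j\|\partial_jf\|_\infty$ is of order $\sqrt n$.

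Our bounds are expressed through the following quantity.

**Definition 2** *The effective dimension of $\sigma$ at accuracy $\varepsilon>0$ is*

$$d_\sigma(\varepsilon)=\min\Big\{\sum_jb_j:\ b_j\in\{0,1,2,\dots\},\ \sum_j2^{-b_j}\sigma_j\le\varepsilon\Big\}.$$

It counts the binary digits of $x$ needed to locate the linear function $\sum_j\sigma_jx^j$ in an interval of length $\varepsilon$.

To state the main result, fix an infinite sequence $1=\sigma_1\ge\sigma_2\ge\dots\ge0$ and use its first $n$ terms in dimension $n$. Define three complexities.

- $S_n(\varepsilon)$ is the least $s$ such that every $f\in\mathcal E_\sigma$ is uniformly within $\varepsilon$ of a function of $s$ coordinates.
- $M_n(\varepsilon)$ is the least $m$ for which some algorithm achieves $\|f_{\mathbf z}-f_\rho\|_\rho\le\varepsilon$ with confidence $3/4$, for every $\rho$ with $f_\rho\in\mathcal E_\sigma$.
- $M_n^\infty(\varepsilon)$ is defined in the same way, with uniform $\rho_X$ and the error $\|f_{\mathbf z}-f_\rho\|_\infty$.

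**Theorem 3**

1. *The following statements are equivalent.*
   - *(a) $\sum_{j=1}^\infty\sigma_j<\infty$.*
   - *(b) $\sup_nS_n(\varepsilon)<\infty$ for every $\varepsilon>0$.*
   - *(c) $M_n(\varepsilon)=O(\log n)$ for every $\varepsilon>0$.*
   - *(d) $M_n^\infty(\varepsilon)=O(\log n)$ for every $\varepsilon>0$.*
2. *Let $\sigma_j=j^{-a}$ with $a>1$. There are $c,C,\varepsilon_0>0$ depending only on $a$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(a,\varepsilon)$, each of $S_n(\varepsilon)$, $M_n(\varepsilon)/\log n$ and $M_n^\infty(\varepsilon)/\log n$ lies between*
$$\exp\big(c\,\varepsilon^{-1/(a-1)}\big)\quad\text{and}\quad\exp\big(C\varepsilon^{-1/(a-1)}\big).$$
3. *Let $\sigma_j=j^{-a}$ with $0\le a\le1$. Then $M_n(1/150)$ and $M_n^\infty(1/150)$ are at least $e^{cn}$ for large $n$, with an absolute constant $c>0$.*

**Remark 4** Earlier statistical results obtain dimension reduction from other assumptions.

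- Mukherjee, Wu and Zhou (2010) and Ye and Xie (2012) replace $n$ in the rate by the dimension of a manifold carrying the data.
- Comminges and Dalalyan (2012) and Yang and Tokdar (2015) obtain logarithmic dependence on $n$ from a small global set of relevant variables or a sparse additive structure. DeVore, Petrova and Wojtaszczyk (2011) allow functions that are uniformly close to functions of few variables. That hypothesis is a conclusion here.
- Kohler, Krzyżak and Langer (2019) and Xu, Ghosh and Tan (2026) let the relevant variables change across finitely many pieces of a prescribed shape.
- Ausset, Clémençon and Portier (2020) exploit sparsity of the gradient at one point. Their rate is $m^{-1/(4+n)}$.

For coordinates in a fixed order, summability of weights is a familiar tractability criterion (Sloan and Woźniakowski, 1998). We know of no earlier criterion of this kind when the order varies with the point.

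**Remark 5** A function of few coordinates is called a junta. Friedgut (1998) proved that Boolean functions of bounded total influence are close to juntas on average. Austin (2016) and Benjamini et al. (2013) proved analogues on the solid cube and on grids, and Biau (2026) applies this idea to monotone regression. Those approximations hold in mean under a product measure, so they do not control the error under an arbitrary marginal.

The closest model for our argument is the theorem of Simon (1983) on Boolean functions of bounded maximal sensitivity. It first shows that certain nonempty sets must be large and then counts influences. We follow that plan, and reduce to small blocks of coordinates as Nisan (1991) does. A bound on the gradient gives no direct bound on the number of sensitive finite changes at a point, so the first step needs a different proof. A qualitative relative is the compactness theorem of Hájek (1998) for uniformly continuous derivatives on $c_0$. Our bounds involve no modulus of continuity.

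**Remark 6** Two examples show the role of the hypotheses.

The Lipschitz function $\max_jx^j$ has a one-sparse gradient almost everywhere. Any approximation to it with uniform error below $1/2$ uses all $n$ variables. Thus $C^1$ cannot be weakened to Lipschitz with decay almost everywhere.

Next let $f(x)=\phi(\frac1n\sum_jx^j)$, where $\phi$ is smooth, vanishes on $[0,3/4]$, and has $\phi(1)=1$. Then $|\nabla f|_1$ is bounded, and under the uniform distribution $\sum_j\|\partial_jf\|_\rho$ is exponentially small in $n$. Yet every function of at most $n/2$ variables has uniform error at least $1/2$. Thus an $\ell^1$ bound and small average scores do not suffice, even together.

### 1.3 Overview

Section 2 proves the level set theorem. Section 3 deduces that ranking the partial derivatives selects variables which suffice uniformly on $X$. Section 4 gives finite sample bounds for the function, its gradient and the coordinate covariances. Section 5 proves lower bounds and completes the proof of Theorem 3. Section 6 lists what remains open.

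## 2. Level Set Theorem

We first move a point toward a target while holding still the coordinates that currently matter most. Few coordinates are held at any one time, so few can be delayed for long. The idea of moving most coordinates while preserving a constraint recalls the rounding method of Beck and Fiala (1981).

**Lemma 7** *Let $u\in C^1(X)$, let $k\ge0$ be an integer, and let $x,z\in X$ satisfy $|x-z|_\infty\le r$. There is a point $x'$, with each coordinate between the corresponding coordinates of $x$ and $z$, which differs from $z$ in at most $2k$ coordinates and satisfies*

$$|u(x')-u(x)|\le2r\,\tau_k(u).$$

**Proof** Put $\omega(t)=\sup\{|\nabla u(v)-\nabla u(w)|_1:|v-w|_\infty\le t\}$. By compactness, $\omega(t)\to0$ as $t\to0$.

Fix an integer $N\ge1$. Starting from $x$, perform $2N$ steps of the following kind. At the current point $v$, choose $H$ with $|H|\le k$ and $\sum_{j\notin H}|\partial_ju(v)|\le\tau_k(u)$. Freeze the coordinates in $H$. Move each other coordinate $j$ toward $z^j$ by $\min\{r/N,|v^j-z^j|\}$.

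By the mean value theorem, one step changes $u$ by at most $(r/N)(\tau_k(u)+\omega(r/N))$. The final point $v_N$ therefore satisfies

$$|u(v_N)-u(x)|\le2r\big(\tau_k(u)+\omega(r/N)\big).$$

A coordinate that is free during at least $N$ steps reaches its target. Any coordinate that has not arrived was therefore frozen more than $N$ times. There are at most $2Nk$ freezes in total, so at most $2k$ coordinates have not arrived.

The points between $x$ and $z$ that differ from $z$ in at most $2k$ coordinates form a compact set. Any limit point of $(v_N)$ has the required properties. ■

The center of a cube belongs to all $2^n$ of its closed dyadic children. A point that agrees with the center in all but $2k$ coordinates still belongs to at least a fraction $4^{-k}$ of them, whatever $n$ is. We use this observation at every scale.

**Theorem 8** *Assume (1). Let $u\in C^1(X)$, and let $k_0,k_1,\dots$ be nonnegative integers with finite sum $K$. Put $E=\sum_{\ell\ge0}2^{-\ell}\tau_{k_\ell}(u)$. Then, for every $x\in X$,*

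$$\rho_X\{z\in X:|u(z)-u(x)|\le E\}\ge\Lambda^{-2K}.\tag{3}$$

**Proof** Bisect one side of an axis-parallel box in $X$. The two halves are translates of each other along one coordinate. By (1), each carries at least a fraction $1/\Lambda$ of the mass of the box.

Let $E_\ell=\sum_{i<\ell}2^{-i}\tau_{k_i}(u)$. Call a closed dyadic cube of side $2^{-\ell}$ *good* if it contains a point $v$ with $|u(v)-u(x)|\le E_\ell$. The cube $X$ is good.

Let $Q$ be a good cube of side $2^{-\ell}$, with such a point $v$. Apply Lemma 7 from $v$ to the center of $Q$, with $r=2^{-\ell-1}$ and $k=k_\ell$. We obtain $v'\in Q$ with $|u(v')-u(x)|\le E_{\ell+1}$, which differs from the center in at most $2k_\ell$ coordinates.

Bisect $Q$ in each of these coordinates, always keeping the half that contains $v'$. The resulting box has mass at least $\Lambda^{-2k_\ell}\rho_X(Q)$. It is a union of children of $Q$. Each of these children contains $v'$ and is therefore good.

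Distinct dyadic cubes of the same size overlap in null sets. By induction, the good cubes of any given size have total mass at least $\Lambda^{-2K}$.

Finally choose $\ell$ with $k_\ell=0$. Since $\tau_0(u)=\sup_X|\nabla u|_1$, every point $z$ of a good cube of side $2^{-\ell}$ satisfies

$$|u(z)-u(x)|\le E_\ell+2^{-\ell}\tau_0(u)=E_{\ell+1}\le E.$$

This proves (3). ■

The effective dimension tells us how to choose the integers $k_\ell$.

**Lemma 9** *Let $0<\varepsilon<L$ and $d=d_\sigma(\varepsilon)$. Then $d\ge1$ and $L\le2^d\varepsilon$. There are nonnegative integers $k_\ell$ with sum $d$ such that every $f\in\mathcal F_\sigma$ satisfies*

$$\sum_{\ell\ge0}2^{-\ell}\tau_{k_\ell}(f)\le2\varepsilon,\qquad\tau_d(f)\le\varepsilon.$$

**Proof** Let $(b_j)$ attain the minimum in Definition 2. Since $b_j\le d$, we have $2^{-d}L\le\varepsilon$, and hence $d\ge1$.

Sorting the $b_j$ in decreasing order does not increase $\sum_j2^{-b_j}\sigma_j$, so assume they are sorted. Put $k_\ell=\#\{j:b_j>\ell\}$. Then $\sum_\ell k_\ell=d$, and $j>k_\ell$ holds exactly when $b_j\le\ell$. Hence

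$$\sum_{\ell\ge0}2^{-\ell}\tau_{k_\ell}(f)\le\sum_j\sigma_j\sum_{\ell\ge b_j}2^{-\ell}=2\sum_j2^{-b_j}\sigma_j\le2\varepsilon.$$

Also $\tau_d(f)\le\tau_{k_0}(f)\le\sum_{j:b_j=0}\sigma_j\le\varepsilon$. ■

**Corollary 10** *Assume (1), and let $0<\varepsilon<L$ and $d=d_\sigma(\varepsilon)$. If $f,g\in\mathcal F_\sigma$ and $u=f-g$, then*

$$\rho_X\{z:|u(z)-u(x)|\le4\varepsilon\}\ge\Lambda^{-4d}\qquad\text{for every }x\in X,\tag{4}$$

*and*

$$\|f-g\|_\infty\le4\varepsilon+\Lambda^{2d}\|f-g\|_\rho.\tag{5}$$

**Proof** Apply Theorem 8 with the integers $2k_\ell$, where $k_\ell$ is given by Lemma 9. Then $K=2d$, and $E\le4\varepsilon$ by (2). This gives (4). If $x$ maximizes $|u|$, then $|u|\ge\|u\|_\infty-4\varepsilon$ on the set in (4), which gives (5). ■

## 3. Reducing the Number of Variables

The usual justification for ranking by $\|\partial_jf\|_\rho$ is a Poincaré inequality. For independent inputs, it bounds the mean square error by the sum of the omitted squared scores (Sobol' and Kucherenko, 2009). We show that pointwise decay makes the same ranking valid in the supremum norm.

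**Theorem 11** *Assume (1). Let $f\in\mathcal F_\sigma$, $0<\varepsilon<L$ and $d=d_\sigma(\varepsilon)$. Let $J$ consist of the $\min\{n,\lceil\Lambda^{12d}\rceil\}$ coordinates with the largest norms $\|\partial_jf\|_\rho$, with ties broken arbitrarily. Then*

$$|f(x)-f(z)|\le7\varepsilon\qquad\text{whenever $x,z\in X$ agree on }J.$$

*In particular, taking $\rho_X$ uniform, every $f\in\mathcal F_\sigma$ is uniformly within $7\varepsilon$ of a function of at most $2^{12d}$ coordinates.*

**Proof** We may assume $|J|<n$. Since $\sum_j\|\partial_jf\|_\rho^2=\int|\nabla f|_2^2\,d\rho_X\le L^2$, we have

$$\|\partial_jf\|_\rho\le L\Lambda^{-6d},\qquad j\notin J.\tag{6}$$

*Step 1. A small block of omitted coordinates has little effect on average.* Let $B$ be disjoint from $J$ with $|B|\le2d$. For $t\in[0,1]^B$, let $x[t]$ be the point $x$ with its coordinates in $B$ replaced by $t$. Define

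$$u(x,t)=f(x)-f(x[t]),\qquad\bar p(x)=\int p(x[t])\,dt.$$

Repeated use of (1) gives $c_\rho^{-|B|}p\le\bar p\le c_\rho^{|B|}p$.

Under the probability measure $\bar p(x)\,dx\,dt$, the coordinates of $t$ and the coordinates of $x$ in $B$ are independent uniform variables, independent of the rest of $x$. Pass from $x$ to $x[t]$ one coordinate at a time. Every intermediate point has density $\bar p$.

The increment for coordinate $j$ is bounded by the integral of $|\partial_jf|$ over the $j$-th coordinate line through the intermediate point. By the Cauchy–Schwarz inequality, its $L^2$ norm is at most $\|\partial_jf\|_{L^2(\bar p)}$. Changing measure twice and using (6), we obtain

$$\|u\|_{L^2(\rho_X\otimes dt)}\le c_\rho^{|B|}\sum_{j\in B}\|\partial_jf\|_\rho\le2dL\Lambda^{-4d}.$$

*Step 2. Such a block has little effect anywhere.* The measure $\rho_X\otimes dt$ satisfies (1) on the cube $X\times[0,1]^B$ with the same constant. Extend $\sigma$ by zeros, which does not change $d$. Both terms of $u$ belong to the resulting class $\mathcal F_\sigma$ on this cube. By (5),

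$$\|u\|_\infty\le4\varepsilon+2dL\Lambda^{-2d}\le5\varepsilon.$$

The last inequality uses $2d\le2^d$, $L\le2^d\varepsilon$ and $\Lambda\ge2$.

*Step 3. Every change outside $J$ reduces to a small block.* Let $x$ and $z$ agree on $J$. Apply Lemma 7 to $f$ with $k=d$ and $r=1$. By Lemma 9, the resulting point satisfies $|f(x')-f(x)|\le2\varepsilon$. It differs from $z$ on a set $B$ of at most $2d$ coordinates. This set is disjoint from $J$, because $x'$ lies between $x$ and $z$. Step 2 gives $|f(x')-f(z)|\le5\varepsilon$, and the theorem follows. ■

One case deserves a separate statement: a gradient that is everywhere close to some sparse vector.

**Corollary 12** *Let $f\in C^1(X)$ and $1\le k\le n$. Suppose that, at every $x$, $|\nabla f(x)|_1\le L_0$ and $\nabla f(x)$ is within $\ell^1$ distance $\eta$ of a vector with at most $k$ nonzero entries. For every $0<\varepsilon<L_0$, there is a function $g$ of at most $(2L_0/\varepsilon)^{12k}$ coordinates with*

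$$\|f-g\|_\infty\le7(\eta+\varepsilon).$$

**Proof** If $\eta+\varepsilon\ge\tau_0(f)$, a constant $g$ suffices. Assume otherwise.

For a fixed vector, the sum of the absolute values remaining after the $i$ largest are removed is convex and nonincreasing in $i$, and vanishes at $i=n$. The same is true of the supremum $\tau_i(f)$. Thus $\sigma_j=\tau_{j-1}(f)-\tau_j(f)$ is a profile, and $f\in\mathcal F_\sigma$.

This profile has $\sum_{j\le k}\sigma_j\le L_0$ and $\sum_{j>k}\sigma_j\le\eta$. Take $b_j=\lceil\log_2(L_0/\varepsilon)\rceil$ for $j\le k$ and $b_j=0$ otherwise. This shows that $d_\sigma(\eta+\varepsilon)\le k\log_2(2L_0/\varepsilon)$. Now apply Theorem 11. ■

The coefficient of $\eta$ depends on neither $n$ nor $k$. The function $\frac\eta n\sum_jx^j$ shows that an error of order $\eta$ is unavoidable.

## 4. Error Analysis

The bounds in this section hold for every profile and every dimension.

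**Theorem 13** *Let $\mathcal G\subset\mathcal F_\sigma$ be a class of functions bounded in absolute value by $1$. Let $0<\varepsilon<\min\{1,L\}$, $d=d_\sigma(\varepsilon)$, and*

$$\mathcal H=2^{12d}\log n+2^{56d^2}\log(4/\varepsilon).\tag{7}$$

*There are algorithms $f_{\mathbf z}$ and $\tilde f_{\mathbf z}$ with values in $\mathcal G$, depending only on $\mathcal G$, $\sigma$ and $\varepsilon$, with the following properties whenever $f_\rho\in\mathcal G$ and $0<\delta<1$.*

1. *Let $\rho_X$ be arbitrary. If $m\ge\varepsilon^{-2}(\mathcal H+\log(2/\delta))$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le38\varepsilon.$$
2. *Assume (1). If $m\ge16\Lambda^{4d}\varepsilon^{-2}(\mathcal H+\log(2/\delta))$, then with confidence $1-\delta$,*
$$\|\tilde f_{\mathbf z}-f_\rho\|_\infty\le69\varepsilon.$$

We first approximate $\mathcal G$ by a finite set and then control the error of choosing from that set. The approximation is uniform, which is why the first part needs no condition on $\rho_X$.

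### 4.1 Approximation Error

**Lemma 14** *In the setting of Theorem 13, there is $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le\mathcal H$ such that every member of $\mathcal G$ is uniformly within $21\varepsilon$ of a member of $\mathcal N$.*

**Proof** For $f\in\mathcal G$, let $J$ be the set given by Theorem 11 for the uniform distribution. It has $s=\min\{n,2^{12d}\}$ elements. Let $Z_J$ be the set of points of $X$ whose coordinates are multiples of $2^{-d}$ and which have at most $4d$ nonzero coordinates, all in $J$. Then

$$|Z_J|\le(1+s2^d)^{4d}\le2^{56d^2}.$$

The *signature* of $f$ consists of $J$ and the integers $\lfloor f(z)/\varepsilon\rfloor$ for $z\in Z_J$. There are at most $n^s$ choices of $J$ and at most $4/\varepsilon$ choices of each integer. Hence there are at most $e^{\mathcal H}$ signatures. Form $\mathcal N$ by choosing one function for each signature that occurs.

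Let $f$ and $g$ have the same signature, put $u=f-g$, and fix $x\in X$. We move $x$ into $Z_J$ in three stages.

1. Set the coordinates outside $J$ to zero. By Theorem 11, this changes $u$ by at most $14\varepsilon$.
2. Apply Lemma 7 with target $0$, $r=1$ and $k=2d$. Since $\tau_{2d}(u)\le2\varepsilon$, this changes $u$ by at most $4\varepsilon$. At most $4d$ nonzero coordinates remain, all in $J$.
3. Round these coordinates down to multiples of $2^{-d}$. This changes $u$ by at most $2L2^{-d}\le2\varepsilon$.

On $Z_J$ we have $|u|\le\varepsilon$. Therefore $|u(x)|\le21\varepsilon$. ■

### 4.2 Sample Error

**Proof of Theorem 13.** Choose $g^*\in\mathcal N$ with $\|g^*-f_\rho\|_\infty\le21\varepsilon$. The probability inequalities used below are stated in Appendix A.

*Part 1.* Let $f_{\mathbf z}$ minimize $\sum_i(g(x_i)-y_i)^2$ over $g\in\mathcal N$. For $g\in\mathcal N$, put

$$\xi_g(x,y)=(g(x)-y)^2-(f_\rho(x)-y)^2,\qquad R(g)=\|g-f_\rho\|_\rho^2.$$

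Then $E\xi_g=R(g)$, $|\xi_g-E\xi_g|\le8$ and $E\xi_g^2\le16R(g)$.

Let $t=\mathcal H+\log(2/\delta)$. Bernstein's inequality and a union bound show that, with confidence $1-\delta$, every $g\in\mathcal N$ satisfies

$$\Big|\frac1m\sum_{i=1}^m\xi_g(x_i,y_i)-R(g)\Big|\le\sqrt{\frac{32R(g)t}m}+\frac{16t}{3m}\le\frac{R(g)}2+\frac{22t}m.$$

Comparing $f_{\mathbf z}$ with $g^*$ gives

$$R(f_{\mathbf z})\le3R(g^*)+\frac{88t}m\le1411\varepsilon^2\le(38\varepsilon)^2.$$

*Part 2.* We use a minimum distance rule in the manner of Yatracos (1985). For each ordered pair $g,h\in\mathcal N$, define

$$A_{g,h}=\Big\{x:g(x)-h(x)\ge\max_X(g-h)-4\varepsilon\Big\}.$$

By (4), each of these sets has mass at least $\gamma=\Lambda^{-4d}$. Let $m_A$ be the number of sample points in $A$. Let $\tilde f_{\mathbf z}$ minimize over $g\in\mathcal N$ the quantity

$$T(g)=\max_A\ \frac1{\max\{m_A,1\}}\Big|\sum_{i:x_i\in A}(y_i-g(x_i))\Big|,$$

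where $A$ ranges over all the sets just defined.

For a fixed $A$, the probability that $m_A<m\gamma/2$ is at most $e^{-m\gamma/8}$. Condition on inputs for which $m_A\ge m\gamma/2$. By Hoeffding's inequality, the average of $y_i-f_\rho(x_i)$ over $x_i\in A$ exceeds $\varepsilon$ in absolute value with probability at most $2e^{-m\gamma\varepsilon^2/4}$. The probability that either event occurs for some $A$ is at most

$$3e^{2\mathcal H}e^{-m\gamma\varepsilon^2/8}\le3\delta^2/4\le\delta.$$

Outside these events, $T(\tilde f_{\mathbf z})\le T(g^*)\le22\varepsilon$. The sample average of $\tilde f_{\mathbf z}-g^*$ over every $A$ is then at most $44\varepsilon$ in absolute value. Taking $A=A_{\tilde f_{\mathbf z},g^*}$ and $A=A_{g^*,\tilde f_{\mathbf z}}$ gives $\|\tilde f_{\mathbf z}-g^*\|_\infty\le48\varepsilon$. Hence $\|\tilde f_{\mathbf z}-f_\rho\|_\infty\le69\varepsilon$. ■

### 4.3 Variables, Gradients and Covariances

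The uniform bound also yields the objects that gradient learning was designed to estimate. For a probability measure $\nu$ on $X$, write $\Gamma_\nu(f)=\int\nabla f\,\nabla f^T\,d\nu$ for the coordinate covariance matrix.

**Corollary 15** *Under the assumptions of Theorem 13, part 2, the following hold with confidence $1-\delta$.*

1. *Let $J_{\mathbf z}$ be the set of at most $2^{12d}$ coordinates obtained by applying Theorem 11 to $\tilde f_{\mathbf z}$ and the uniform distribution. Then $|f_\rho(x)-f_\rho(z)|\le145\varepsilon$ whenever $x$ and $z$ agree on $J_{\mathbf z}$.*
2. *Suppose also that $\partial_jf$ is $c'$-Lipschitz in the variable $x^j$, for every $f\in\mathcal G$ and every $j$. Put $\theta=(276+c'/2)\sqrt\varepsilon$. Then, for all $x$ and all $\nu$,*
$$|\nabla\tilde f_{\mathbf z}(x)-\nabla f_\rho(x)|_\infty\le\theta,\qquad|\nabla\tilde f_{\mathbf z}(x)-\nabla f_\rho(x)|_2\le\sqrt{2L\theta},$$
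*and $\Gamma_\nu(\tilde f_{\mathbf z})-\Gamma_\nu(f_\rho)$ has trace norm at most $2L\sqrt{2L\theta}$.*

**Proof** Work on the event that $u=\tilde f_{\mathbf z}-f_\rho$ has $\|u\|_\infty\le69\varepsilon$. The first statement follows from Theorem 11 and the triangle inequality.

For the second, put $t=\sqrt\varepsilon/2\le1/2$. From any $x$, a step of length $t$ along coordinate $j$ stays in $X$ in at least one direction. Taylor's formula gives

$$|\partial_ju(x)|\le\frac{2\|u\|_\infty}t+c't\le\theta.$$

Next, $|\nabla u|_2^2\le|\nabla u|_1|\nabla u|_\infty\le2L\theta$. Finally, the trace norm of $vv^T-ww^T$ is at most $(|v|_2+|w|_2)|v-w|_2$. Apply this to the two gradients and integrate. ■

Fix a summable profile and the constants $c_\rho$ and $c'$. By letting $\varepsilon$ decrease slowly, all these errors can be made to tend to zero in probability whenever $n\ge2$ and $m/\log n\to\infty$.

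## 5. Lower Bounds

We construct functions in which half of the coordinates specify a region, and each region has its own relevant variable among the other half. Let $n\ge4$, and put

$$n_1=\lfloor n/2\rfloor,\qquad q=n-n_1,\qquad w=(\sigma_2,\dots,\sigma_{n_1+1}).$$

**Theorem 16** *Let $0<\varepsilon\le\min\{1,\sigma_1\}$ and suppose that $d'=d_w(\varepsilon)\ge1$.*

1. *There is a $C^\infty$ function $f\in\mathcal E_\sigma$ such that every $g$ with $\|f-g\|_\infty<\varepsilon/50$ depends on at least $\min\{2^{d'/4},n/2\}$ coordinates.*
2. *There is a marginal $\rho_X$ for which any algorithm that achieves $\|f_{\mathbf z}-f_\rho\|_\rho\le\varepsilon/150$ with confidence $1/2$, whenever $f_\rho\in\mathcal E_\sigma$, requires*
$$m\ge\tfrac16\,2^{d'/4}\log_2(n/2)-1.\tag{8}$$
*For error measured in the supremum norm, (8) holds for every marginal.*

The regions come from a packing in a weighted $\ell^1$ distance.

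**Lemma 17** *Under these assumptions, there are $N\ge2^{d'/4}$ points $a_1,\dots,a_N\in[0,1]^{n_1}$ and $C^\infty$ functions $\phi_1,\dots,\phi_N$ with disjoint supports such that*

$$\phi_i(a_i)=\varepsilon/25,\qquad0\le\phi_i\le\varepsilon/24,\qquad|\partial_j\phi_i|\le w_j.$$

**Proof** Since $d'\ge1$, we have $\sum_jw_j>\varepsilon$. Choose $\lambda>0$ with $\sum_j\min\{w_j,\lambda\}=\varepsilon$, and put $G=\sum_j\log(1+w_j/\lambda)$.

The inequality $\log(1+v)\ge\min\{v,1\}\log2$ gives $G\ge(\varepsilon/\lambda)\log2$. Define $b_j=\lceil\log_2(w_j/\lambda)\rceil$ if $w_j>\lambda$, and $b_j=0$ otherwise. These integers are admissible in Definition 2, and $b_j\le2\log_2(1+w_j/\lambda)$. Hence $d'\le2G/\log2$.

Let $D(t,a)=\sum_jw_j|t^j-a^j|$ and $r=\varepsilon/12$. If $U$ is uniform on $[0,1]$, then $|U-a^j|$ stochastically dominates $U/2$. Moreover,

$$Ee^{-vU}=\frac{1-e^{-v}}v\le\frac1{1+v/2},\qquad v>0,$$

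since this inequality is equivalent to $\tanh(v/2)\le v/2$. Markov's inequality, applied to $e^{-4D(\cdot,a)/\lambda}$, now gives

$$\operatorname{vol}\{t\in[0,1]^{n_1}:D(t,a)\le r\}\le e^{4r/\lambda-G}\le e^{-G/2}\le2^{-d'/4}.$$

Here we used $4r/\lambda\le G/(3\log2)\le G/2$.

Take a maximal set $a_1,\dots,a_N$ with pairwise $D$-distances greater than $r$. It is finite by compactness. The balls of radius $r$ about these points cover the cube, so $N\ge2^{d'/4}$.

The functions $\max\{0,r/2-D(\cdot,a_i)\}$ on $\mathbb R^{n_1}$ have height $\varepsilon/24$ and are $w_j$-Lipschitz in coordinate $j$. Their supports are at positive distance from each other. Convolution with a sufficiently narrow smooth probability density keeps the supports disjoint, preserves the bounds, and leaves the value at $a_i$ above $\varepsilon/25$. Scale each function down so that this value equals $\varepsilon/25$. ■

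**Proof of Theorem 16.** Write $x=(t,v)\in[0,1]^{n_1}\times[0,1]^q$. For a word $\pi\in\{1,\dots,q\}^N$, define

$$f_\pi(t,v)=\sum_{i=1}^N\phi_i(t)\,v^{\pi(i)}.$$

At each point, at most one term contributes to the gradient. The derivative in $t^j$ is bounded by $w_j=\sigma_{j+1}$. At most one derivative in $v$ is nonzero, and it is bounded by $\varepsilon/24\le\sigma_1$. Thus $f_\pi\in\mathcal E_\sigma$, and $0\le f_\pi\le1$.

*Part 1.* Choose $\pi$ with $\min\{N,q\}$ distinct letters. At $t=a_i$, changing $v^{\pi(i)}$ from $0$ to $1$ changes $f_\pi$ by $\varepsilon/25$. An approximation with error below $\varepsilon/50$ must depend on each of these coordinates.

*Part 2.* By Appendix A, there is a set $\Pi$ of at least $q^{N/6}$ words, any two of which differ in more than $N/4$ positions. Let $\mu$ be the uniform distribution on $\{a_1,\dots,a_N\}\times\{0,1\}^q$. For distinct $\pi,\pi'\in\Pi$,

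$$\|f_\pi-f_{\pi'}\|_\infty\ge\|f_\pi-f_{\pi'}\|_{L^2(\mu)}>\frac{\varepsilon}{25\sqrt8}>\frac{2\varepsilon}{150}.$$

Take $\rho_X=\mu$ for the $L^2$ statement, and any marginal for the uniform statement. Draw $\pi$ uniformly from $\Pi$, and let $y\in\{-1,1\}$ have conditional mean $f_\pi(x)$.

The inputs and any internal randomness of the algorithm are independent of $\pi$. Once they are fixed, the algorithm has at most $2^m$ possible outputs. Each output is within $\varepsilon/150$ of at most one $f_\pi$. The average probability of success is therefore at most $2^mq^{-N/6}$. For this to be at least $1/2$, inequality (8) must hold. ■

**Remark 18** The dimension $d'$ is comparable to the one in the upper bounds. Take an optimal allocation $(b_j)$ for $w$. Use it for $\sigma_2,\dots,\sigma_{n_1+1}$, use it again for the at most $n_1$ later entries, and give $b_1+\lceil\log_2(\sigma_1/\sigma_2)\rceil$ digits to $\sigma_1$. This yields

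$$d_\sigma(3\varepsilon)\le3d'+\lceil\log_2(\sigma_1/\sigma_2)\rceil.$$

In the other direction, $d'\le d_\sigma(\varepsilon)$.

We can now assemble the main result.

**Proof of Theorem 3.** *Part 1.* It suffices to consider $\varepsilon<1$. Suppose that $\sum_j\sigma_j<\infty$. Choose $k$ with $\sum_{j>k}\sigma_j\le\varepsilon/2$, and allocate enough digits to the first $k$ entries to make their contribution at most $\varepsilon/2$. This bounds $d_\sigma(\varepsilon)$ independently of $n$. Apply Theorems 11 and 13 at accuracy $\varepsilon/69$, with $\mathcal G=\{f\in\mathcal E_\sigma:\|f\|_\infty\le1\}$ replaced, if necessary, as described next.

Under an arbitrary marginal, $f_\rho$ is known to be bounded by $1$ only on the support of $\rho_X$. It is nevertheless bounded by $1+L$ on $X$. Dividing the outputs, the profile and the accuracy by $1+L$ puts us in the setting of Theorem 13 and leaves the effective dimension unchanged. Since $L$ is bounded independently of $n$, statements (b), (c) and (d) follow.

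For the converse, an allocation of $d'$ digits has at most $d'$ nonzero entries. Therefore

$$\sum_{j=d'+2}^{n_1+1}\sigma_j\le\varepsilon,\qquad\text{where }d'=d_w(\varepsilon).\tag{9}$$

If the series diverges, then $d_w(1)\to\infty$ as $n\to\infty$. By Theorem 16, each of $S_n(1/150)$, $M_n(1/150)/\log n$ and $M_n^\infty(1/150)/\log n$ tends to infinity.

*Part 2.* For an integer $k\ge1$, take $b_j=\lceil a\log_2(k/j)\rceil$ for $j\le k$ and $b_j=0$ otherwise. Since $k!\ge(k/e)^k$,

$$\sum_jb_j\le(1+a\log_2e)k,\qquad\sum_j2^{-b_j}j^{-a}\le\frac a{a-1}k^{1-a}.$$

Thus $d_\sigma(\varepsilon)\le C_a\varepsilon^{-1/(a-1)}$ for $\varepsilon<1$ and all $n$. The upper bounds follow as in Part 1. For $n\ge n_0(a,\varepsilon)$, the first term of (7) dominates the second.

For the lower bounds, let $d'=d_w(150\varepsilon)$. By (9),

$$(d'+2)^{1-a}-(n_1+2)^{1-a}\le150(a-1)\varepsilon.$$

For small $\varepsilon$ and large $n$, this gives $d'\ge c_a\varepsilon^{-1/(a-1)}$. Apply Theorem 16 with $150\varepsilon$ in place of $\varepsilon$.

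*Part 3.* Here $\sigma_j\ge1/j$. With $\varepsilon=1$, inequality (9) gives $d'+2\ge(n_1+2)/e$. The claim follows from (8). ■

## 6. Discussion

Summable pointwise decay of the gradient forces a $C^1$ function on the cube to be uniformly close to a function of a dimension-independent number of variables, however the local ranking changes. No weaker decay profile has this property, and the same threshold governs learning from logarithmically many samples. Several questions remain.

1. **The dimension-free term.** For power laws, we have determined the coefficient of $\log n$ up to constants in the exponent. We have not shown that the additive term $2^{56d^2}$ in (7) is necessary. Replacing it by $2^{O(d)}$ would extend the matching bounds to much smaller $n$.

2. **Computation.** Both algorithms search a finite net. We make no claim that the Tikhonov scheme of Mukherjee and Zhou (2006) attains these bounds. It would be useful to know when a convex penalty can do so.

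3. **Other domains.** The first part of Theorem 13 permits any marginal, including one on a manifold, but the decay must hold on the whole cube. Lemma 7 uses the freedom to move coordinates separately. Decay along a curved support alone would require a different argument.

4. **Rates for gradients.** Corollary 15 gives consistency for gradients and covariances when $\log n=o(m)$. We have not shown that its rates are optimal.

## Appendix A

We use the following standard inequalities (Boucheron, Lugosi and Massart, 2013).

- *Bernstein.* Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, where $|\xi-E\xi|\le B$ and $\operatorname{Var}\xi\le v$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2vt/m}+2Bt/(3m)$ of $E\xi$.
- *Hoeffding.* The average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/2}$.
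- *Chernoff.* A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

The set $\Pi$ in Section 5 comes from the Gilbert–Varshamov argument. Over an alphabet of size $q\ge2$, the number of words within Hamming distance $N/4$ of a given word is at most

$$(q-1)^{N/4}\sum_{i\le N/4}\binom Ni\le(q-1)^{N/4}2^{0.82N}\le q^{5N/6}.$$

The first inequality holds because the binary entropy of $1/4$ is below $0.82$. The second is immediate for $q=2$, and follows from $2^{0.82}\le q^{0.52}$ for $q\ge3$. A maximal set of words with pairwise distances greater than $N/4$ therefore has at least $q^{N/6}$ elements.

## References

G. Ausset, S. Clémençon, and F. Portier. Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. arXiv:2006.15043, 2020.

T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 211:221–238, 2016.

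J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

I. Benjamini, D. Ellis, E. Friedgut, N. Keller, and A. Sen. Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori. arXiv:1311.6958, 2013.

G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. Comminges and A. S. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, 40:2667–2696, 2012.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Approximation of functions of few variables in high dimensions. *Constr. Approx.*, 33:125–143, 2011.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.

P. Hájek. Smooth functions on $c_0$. *Israel J. Math.*, 104:17–27, 1998.

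M. Kohler, A. Krzyżak, and S. Langer. Estimation of a function of low local dimensionality by deep neural networks. arXiv:1908.11140, 2019.

S. Mukherjee, Q. Wu, and D. X. Zhou. Learning gradients on manifolds. *Bernoulli*, 16:181–207, 2010.

S. Mukherjee and D. X. Zhou. Learning coordinate covariances via gradients. *Journal of Machine Learning Research*, 7:519–549, 2006.

N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 20:999–1007, 1991.

H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, pages 439–444. Springer, 1983.

I. H. Sloan and H. Woźniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *J. Complexity*, 14:1–33, 1998.

I. M. Sobol' and S. Kucherenko. Derivative based global sensitivity measures and their link with global sensitivity indices. *Math. Comput. Simulation*, 79:3009–3017, 2009.

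Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 43:652–674, 2015.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.

G. B. Ye and X. Xie. Learning sparse gradients for variable selection and dimension reduction. *Machine Learning*, 87:303–355, 2012.
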